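# The efficiency limit of gradient-free MCMC methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a Markov chain Monte Carlo algorithm can be when it learns about the target only by evaluating its density. We consider algorithms that are valid for every target and favour no origin or coordinate system. They may place their evaluations adaptively, be non-reversible, and carry momentum.

We prove that each of them is a hit-and-run algorithm in disguise: a step involving $n$ directions preserves the conditional law of the target on a uniformly oriented $n$-dimensional plane. On every target, it is therefore at most twice as efficient as exact sampling on such planes.

For product targets with Fisher information $\mathcal I$ in dimension $d\to\infty$, and $o(d)$ evaluations per step, we deduce that the speed per evaluation is at most $4/\mathcal I$. This is about $3.02$ times the speed of the optimally tuned Metropolis algorithm. A new multiple-try algorithm comes arbitrarily close to the bound.

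*MSC:* 60J22; 60F05; 65C40

*Keywords:* Multiple-try Metropolis; Hit-and-run; Optimal scaling; Non-reversible chains; Over-relaxation

---

The random walk Metropolis algorithm evaluates the target density once per iteration. On a product of $d$ identical factors, each coordinate of the rescaled chain converges to a Langevin diffusion, whose speed under the best tuning is approximately $1.326/\mathcal I$ [17]. Many refinements spend more evaluations per iteration in the hope of moving faster. The multiple-try Metropolis (MTM) algorithm [14] and its correlated versions [8] are prominent examples.

Bédard, Douc and Moulines [4] computed the limiting speeds of several MTM algorithms in order to learn when such refinements are worth their cost. They found that dependence within the pool helps, and they recommended a hit-and-run variant with two antithetic tries. Their analysis treats one design at a time. It leaves open how much the best possible design would gain from the same evaluations.

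Later work bounds the gain within particular families. Pozza and Zanella [15] showed that a reversible algorithm which draws $K$ candidates and selects one gains at most a factor $K$. For random walk proposals on well-conditioned log-concave targets, it gains only a polylogarithmic factor; see also [6]. Picard iteration [12] and finite-difference moves in random subspaces [16] escape the second restriction, but no optimal constant is known for them or their competitors. Rudolf and Ullrich [18] compared some specific samplers with hit-and-run, and Andersen and Diaconis [2] observed that many known algorithms have a hit-and-run form.

We treat a class defined only by the information available to the algorithm and by its validity. Our results are as follows.

1. Validity alone forces a hit-and-run structure (Theorem 1). No acceptance formula or balance condition is assumed.
2. For every target, dimension and observable, an algorithm involving $n$ directions is at most twice as efficient as ideal $n$-dimensional hit-and-run (Theorem 2). In particular, momentum cannot improve the linear dependence on the condition number (Corollary 3), although lifting gives quadratic gains in other settings [10].
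3. For product targets, no algorithm in the class decorrelates faster, per evaluation, than the Langevin diffusion of speed $4/\mathcal I$ (Theorem 4).
4. The constant $4$ is optimal (Theorem 5).

Section 1 defines the class and the new algorithm. Section 2 contains the results valid for all targets, and Section 3 the scaling analysis. Section 4 discusses the consequences for multiple-try methods. The main proofs are in the Appendix.

## 1. Gradient-free algorithms

A *target* is a Borel function $\pi:\mathbb R^d\to[0,\infty)$ with finite positive integral. We use the same letter for the normalized law. The orthogonal projection onto a subspace $S$ is denoted by $\Pi_S$.

### 1.1. The general algorithm

The state is a pair $(x,p)$. Here $x\in\mathbb R^d$ is the position and $p=(p_1,\dots,p_m)\in(\mathbb R^d)^m$ is a family of momentum variables. We fix a law $\nu$ for $p$ that is invariant under simultaneous orthogonal transformations. Scalar auxiliary variables can be stored as lengths of such vectors. Ordinary Markov chains on $\mathbb R^d$ correspond to $m=0$.

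An algorithm is specified by a finite integer $N$ and a measurable *rule* that does not depend on the target.

**Algorithm 1** (*Generic gradient-free step*).

(a) Draw a Haar-distributed $O\in\mathrm O(d)$ and an independent seed $\omega$. The rule receives $\omega$, $\tilde p=O^{\mathsf T}p$ and $v_0=\pi(x)$. Put $z_0=0$ and $Y_0=x$.

(b) For $i=1,2,\dots$, the rule uses everything received so far either to stop or to name a point $z_i\in\mathbb R^d$. In the second case it receives the answer $v_i=\pi(Y_i)$, where $Y_i=x+Oz_i$. It stops after $M\le N$ evaluations.

(c) The rule names $\tilde p'\in(\mathbb R^d)^m$ and an index $J\le M$ such that $J=0$ or $v_J>0$. The new state is $(x',p')=(Y_J,O\tilde p')$.

The algorithm is **exact** if, for every target $\pi$, its kernel $P$ leaves $\pi\otimes\nu$ invariant.

Step (a) expresses the absence of a preferred coordinate system. It changes nothing for an algorithm that is already equivariant in law under rigid motions. An algorithm that moves to an unevaluated point is covered by adding one evaluation.

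With the obvious conventions at zeros of $\pi$, the class contains:

- the Metropolis algorithm and the algorithms of [4,8,14,20] with isotropic Gaussian proposals;
- delayed rejection with such proposals;
- Metropolized finite-difference Langevin or Hamiltonian moves in uniformly random subspaces [16];
- isotropic guided walks [13];
- finite mixtures and compositions of its members that share the same $\nu$.

We count directions by
$$D=\dim\operatorname{span}(z_1,\dots,z_M),\qquad D^*=\dim\operatorname{span}(\tilde p,z_1,\dots,z_M,\tilde p').$$
Thus $D\le M$ and $D^*\le D+2m$. The algorithm has *rank at most $n$* if $D^*\le n$ whatever answers the rule receives. One can always take $n=(N+2m)\wedge d$.

### 1.2. A multiple-try algorithm with reflection

Fix $K\ge2$, $\delta>0$ and $\gamma\ge0$, and put $n=K-1\le d$. Let $s_1,\dots,s_K$ be unit vectors forming a regular simplex in $\mathbb R^n$, so that
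$$\sum_i s_i=0,\qquad \sum_i s_is_i^{\mathsf T}=\frac Kn\,\mathrm{Id}.\tag{1}$$

**Algorithm 2** (*MTM with reflection*).

(a) Draw a uniform $d\times n$ matrix $\Theta$ with orthonormal columns and, independently, $\zeta\sim\mathcal N(0,\delta^{-1}\mathrm{Id}_n)$. Put $Z=x+\Theta\zeta$.

(b) Evaluate $\ell_i=\ln\pi(Z+\Theta s_i)$ for $i\le K$, in parallel. If some $\ell_i=-\infty$, stay at $x$. Otherwise put $G=(n/K)\sum_i\ell_is_i$.

(c) Propose $y=2Z-x+2\Theta G/(\gamma+\delta)$ and accept it with probability
$$1\wedge\frac{\pi(y)\,e^{-\delta|y-Z|^2/2}}{\pi(x)\,e^{-\delta|x-Z|^2/2}}.$$

An iteration uses at most $K+1$ evaluations, in two parallel rounds. The *self-tuned* version also evaluates $\pi(Z)$ in step (b). It stays at $x$ if this value is zero, and otherwise takes
$$\gamma=2\Big(\ln\pi(Z)-K^{-1}\sum_i\ell_i\Big)_+ .$$

Both versions are exact and reversible. Indeed, given $\Theta$, the stationary density of $(Z,\zeta)$ is proportional to $\pi(Z-\Theta\zeta)e^{-\delta|\zeta|^2/2}$. Both $G$ and $\gamma$ are functions of $(\Theta,Z)$. Step (c) is therefore the Metropolis step for the volume-preserving involution
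$$\zeta\mapsto-\zeta-2G/(\gamma+\delta)$$
at fixed $(\Theta,Z)$.

The ingredients have precedents: the antithetic pool [8], the auxiliary centre [19,20], random subspaces [16] and over-relaxation [1]. In this combination the pool locates the proposal, and the same pool serves the forward and reverse moves. No shadow sample has to be evaluated.

## 2. Comparison with the hit-and-run algorithm

Throughout, $(X,p)\sim\pi\otimes\nu$, and $(X',p')$ is the next state.

**Theorem 1.** *Consider an exact algorithm of rank at most $n\le d$, and any target. There is a random $n$-dimensional subspace $S$ such that:*

(i) *$X'-X\in S$;*

(ii) *$S$ is uniformly distributed and independent of $X$;*

(iii) *$(X',p',S)$ has the same law as $(X,p,S)$.*

The first two assertions come from the random rotation argument familiar in oracle lower bounds; see for instance [7]. The substance of the theorem is (iii). Exactness only asks for invariance after averaging over all directions, yet invariance must then hold on almost every plane separately.

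Let $H_n$ be the ideal $n$-dimensional hit-and-run kernel. It draws a uniform subspace $S$ and then samples from $\pi$ conditioned on $x+S$. It is self-adjoint on $L^2(\pi)$, and
$$\langle h,(\mathrm{Id}-H_n)h\rangle=\mathbb E\big[\operatorname{Var}(h(X)\mid X+S)\big].\tag{2}$$

For $h\in L^2(\pi)$, regarded as a function of the state, and $\varepsilon>0$, put
$$R_\varepsilon(h,P)=\langle h,((1+\varepsilon)\mathrm{Id}-P)^{-1}h\rangle .$$
For centred $h\ne0$, define the integrated autocorrelation time by
$$\tau(h,P)=\liminf_{\varepsilon\downarrow0}\frac{2R_\varepsilon(h,P)}{\|h\|^2}-1 .$$
By Abel's theorem it equals $1+2\sum_{k\ge1}\operatorname{Corr}(h(X[0]),h(X[k]))$ whenever this series converges. Here $X[k]$ is the position after $k$ steps of the stationary chain.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $h\in L^2(\pi)$ and $\varepsilon>0$,*
$$\langle h,(\mathrm{Id}-P)h\rangle\le2\langle h,(\mathrm{Id}-H_n)h\rangle,\qquad R_\varepsilon(h,P)\ge\tfrac12R_{\varepsilon/2}(h,H_n).$$
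*In particular, for centred $h\neq0$,*
$$\tau(h,P)+1\ \ge\ \tfrac12\big(\tau(h,H_n)+1\big).$$

Both theorems are proved in Appendix A.1. For a non-reversible chain, a bound on the Dirichlet form does not by itself give such a bound on autocorrelation times. Theorem 1(iii) supplies what is missing.

**Corollary 3.** *Let $\pi=\mathcal N(0,\operatorname{diag}(\kappa,1,\dots,1))$ with $\kappa\ge1$. Every exact algorithm of rank at most $n$, where $1\le n\le d-3$, satisfies*
$$\tau(x_1,P)\ge\kappa\,\frac{d-n-2}{n}-1 .$$

**Proof.** Let $\beta$ be the squared length of the projection of the first basis vector on $S$. Its law is $\mathrm{Beta}(n/2,(d-n)/2)$. Gaussian conditioning gives
$$\operatorname{Var}(X_1\mid X+S)=\frac{\beta}{1-(1-1/\kappa)\beta}\le\frac\beta{1-\beta},$$
and the right side has mean $n/(d-n-2)$. By Jensen's inequality for the spectral measure of $H_n$,
$$\tfrac12(\tau(h,H_n)+1)\ge\frac{\|h\|^2}{\langle h,(\mathrm{Id}-H_n)h\rangle}.$$
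Now apply (2) and Theorem 2. □

Hamiltonian dynamics crosses this target in a time of order $\sqrt\kappa$. The corollary shows that no algorithm of rank at most $d-3$ can imitate this behaviour.

## 3. Scaling analysis of gradient-free algorithms

We work under the following assumption.

**(A)** The target is $\pi_d(x)=\prod_{t=1}^df(x_t)$, where $f$ is a positive $C^2$ probability density with a finite fourth moment. With $g=(\ln f)'$, the function $g'$ is bounded and Lipschitz.

This is assumption (A1) of [4] together with a moment condition. Put $\mathcal I=\int g^2f=-\int g'f$. Denote by $W^\lambda$ the stationary solution of
$$\mathrm dW[s]=\lambda^{1/2}\,\mathrm dB[s]+\tfrac12\lambda\,g(W[s])\,\mathrm ds .$$

For each $d$, let $P_d$ be the kernel on $\pi_d$ of an exact algorithm, with $m$ fixed. The algorithms may be chosen with full knowledge of $f$. Let $n_d$ be an integer and $c_d$ a real number, with $1\le c_d\le n_d$, such that
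$$D\le n_d\ \text{ whatever the answers},\qquad \mathbb E[D]\le c_d,\qquad n_d^2=o(d\,c_d).\tag{3}$$

In the main application, $n_d$ is the maximal number of evaluations per iteration and $c_d$ is their mean number. The last condition then holds for any fixed budget of $o(d)$ evaluations, and for any random budget bounded by $o(\sqrt d)$.

**Theorem 4.** *Assume* (A) *and* (3)*, and let $W=W^{4/\mathcal I}$. For every $h\in L^2(f)$ and $\alpha>0$,*
$$\liminf_{d\to\infty}\ \frac{c_d}d\sum_{k\ge0}e^{-\alpha kc_d/d}\,\mathbb E\big[h(X_1[0])h(X_1[k])\big]\ \ge\ \int_0^\infty e^{-\alpha s}\,\mathbb E\big[h(W[0])h(W[s])\big]\,\mathrm ds.\tag{4}$$
*In particular, if $s\mapsto X_1[\lfloor sd/c_d\rfloor]$ converges weakly to $W^\lambda$, then $\lambda\le4/\mathcal I$.*

*If $m=0$, then also*
$$\limsup_{d\to\infty}\frac{\mathbb E|X'-X|^2}{c_d}\le\frac4{\mathcal I},\qquad \liminf_{d\to\infty}\frac{c_d}d\,\tau(h(x_1),P_d)\ge2\int_0^\infty\operatorname{Corr}\big(h(W[0]),h(W[s])\big)\,\mathrm ds,\tag{5}$$
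*the second inequality holding for all centred $h\ne0$.*

Inequality (4) does not assume that a scaling limit exists. If there is a limit of another type, such as a kinetic Langevin process, the inequality applies to it as well.

**Theorem 5.** *Assume* (A)*, and fix $K\ge2$ and $\delta>0$. Run Algorithm 2 from $\pi_d$, either with $\gamma=\mathcal I$ or in its self-tuned version. Then the acceptance rate tends to one, and $s\mapsto X_1[\lfloor sd\rfloor]$ converges weakly in the Skorokhod topology to $W^\lambda$, where*
$$\lambda=\frac{4(K-1)}{\mathcal I+\delta}.$$

The proofs are in Appendices A.2 and A.3. Dividing $\lambda$ by the number of evaluations, and letting $K\to\infty$ and $\delta\to0$, shows that **the supremum of the limiting speed per evaluation is exactly $4/\mathcal I$**. It also shows that the factor two in Theorem 2 cannot be lowered.

## 4. Discussion

The constant has a simple interpretation. On a random plane of small dimension, the target is nearly Gaussian with variance $1/\mathcal I$ in each direction. An independent draw on the plane has squared jump $2/\mathcal I$ per direction, and a reflection through the mode has $4/\mathcal I$. By Theorem 1, an exact algorithm must preserve this conditional law, so it cannot do better. Each evaluation opens at most one new direction.

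### 4.1. Comparison at an equal number of evaluations

The MTM algorithms of [4] use $N=2K-1$ evaluations for $K$ tries, in two parallel rounds. Table 1 compares them with Algorithm 2, which also uses two rounds.

**Table 1.** Limiting speed per iteration when $\mathcal I=1$. The first two rows are from [4, Tables 1 and 2].

| Evaluations $N$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| MTM, independent pool | 1.32 | 2.24 | 2.94 | 3.51 | 4.00 |
| MTM, extreme antithetic pool | 1.32 | 2.64 | 3.66 | 4.37 | 4.91 |
| Algorithm 2, $\gamma=1$, $\delta\to0$ | – | 4 | 12 | 20 | 28 |
| Upper bound of Theorem 4 | 4 | 12 | 20 | 28 | 36 |

Per evaluation, the first two rows fall below the Metropolis algorithm as soon as $N>1$. Algorithm 2 exceeds it, and so gains even on a single processor. There is an analogue in optimization, where recombining all evaluated points improves on selecting the best one [3].

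### 4.2. Cheap evaluations along a line

In the models that motivate the hit-and-run algorithm of [4], the expensive operation is to open a new direction. Its speed levels off at $2.65/\mathcal I$ as tries are added [4, Table 4].

Theorem 4 covers this cost model, with $n_d=c_d=1$. No choice of step sizes, weights or acceptance rule along a random line can exceed $4/\mathcal I$. Algorithm 2 with $K=2$ reaches $4/(\mathcal I+\delta)$ with three evaluations on the line.

### 4.3. Scope of the results

The bounds do not apply to algorithms that know a centre or a set of axes of the target. Nor do they apply to algorithms that carry target-dependent information, other than the current position and its density, between iterations. Theorem 4 also excludes iterations that explore order $d$ directions.

Some such restrictions are necessary. For a Gaussian target with identity covariance, order $d$ evaluations locate the mean, after which sampling is free. A fixed preconditioner is covered by Theorems 1 and 2 after a linear change of variables.

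We have identified the optimal speed per evaluation, but not the optimum for each fixed budget $N\ge3$. The latter lies between $4(N-2)/\mathcal I$ and $4N/\mathcal I$.

## Appendix. Proofs

### A.1. Invariance on random planes

We begin with a standard conditioning property of Haar measure.

**Lemma 6.** *Let $O$ be Haar distributed and independent of $\mathcal F_0$. For $k\ge1$, let $a_k$ be an $\mathcal F_{k-1}$-measurable vector, and put $\mathcal F_k=\mathcal F_{k-1}\vee\sigma(Oa_k)$. Given $\mathcal F_k$, the matrix $O$ is uniform on $\{Q\in\mathrm O(d):Qa_i=Oa_i,\ i\le k\}$.*

**Proof.** This set is a coset of the compact group $\Gamma_k$ that fixes $a_1,\dots,a_k$. Suppose the claim holds for $k-1$. Given $\mathcal F_{k-1}$, the vector $a_k$ is deterministic, and right multiplication by $\Gamma_k$ preserves both the law of $O$ and the value $Oa_k$. The law of $O$ given $\mathcal F_k$ is therefore $\Gamma_k$-invariant and carried by one coset. □

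**Construction of $S$.** Apply the Gram–Schmidt procedure to the list
$$\tilde p_1,\dots,\tilde p_m,\ z_1,\dots,z_M,\ \tilde p'_1,\dots,\tilde p'_m,$$
followed by the standard basis, skipping any vector that lies in the span of earlier ones. Let $a_1,\dots,a_n$ be the first $n$ vectors produced. Put
$$\theta_k=Oa_k,\qquad S=\operatorname{span}(\theta_1,\dots,\theta_n),\qquad\mathcal F_k=\sigma(X,\omega,\tilde p,\theta_1,\dots,\theta_k).$$

Since $\nu$ is invariant, $O$ is independent of $\mathcal F_0$. Queries in the span of $a_1,\dots,a_{k-1}$ can be answered from $\mathcal F_{k-1}$. Hence $a_k$ and the event $\{D^*\ge k\}$ are $\mathcal F_{k-1}$-measurable. Lemma 6 gives:
$$\text{given }\mathcal F_{k-1},\ \theta_k\text{ is uniform on the unit sphere of }\{\theta_1,\dots,\theta_{k-1}\}^\perp.\tag{A.1}$$
Moreover, $D^*$ is a stopping time and $(X,p,X',p')$ is $\mathcal F_{D^*}$-measurable.

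**Proof of Theorem 1.** Assertion (i) holds because $D^*\le n$, and (ii) follows from (A.1). To prove (iii) we use exactness for all the restricted targets $\pi\mathbf 1_A$.

*Step 1: censored runs.* Write $[k]=\{0,\dots,k\}$. For $0\in T\subset[N]$, define the *$T$-run* as follows. It uses the same $(X,O,\omega,\tilde p)$, but its $i$-th answer is $\pi(Y_i)$ if $i\in T$ and $0$ otherwise.

We mark its variables with a superscript $T$. Its subspace $S^T$ is constructed as above, and $Y^T_U=\{Y_i^T:i\in U\}$ denotes an unordered set. Step (c) of Algorithm 1 ensures that $J^T\in T$.

Let $A$ be a Borel set, and call $T$ *consistent* if
$$T=\{i\le M^T:Y_i^T\in A\}.$$
By induction on the queries, a consistent $T$-run coincides with the run on the target $\pi\mathbf 1_A$. Conversely, if $X\in A$, the indices at which the latter run visits $A$ form a consistent set. So there is exactly one consistent $T$ when $X\in A$, and none otherwise.

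The indicator that $T$ is consistent equals
$$\mathbf 1\{T\subset[M^T]\}\prod_{i\in T}\mathbf 1_A(Y_i^T)\prod_{i\in[M^T]\setminus T}\big(1-\mathbf 1_A(Y_i^T)\big).$$
Expanding the last product, we obtain for every function $\Psi$ of a run
$$\mathbf 1_A(X)\,\Psi(\text{run on }\pi\mathbf 1_A)=\sum_{0\in T\subset U\subset[N]}\chi_{T,U}\,\mathbf 1\{Y_U^T\subset A\}\,\Psi(T\text{-run}),\tag{A.2}$$
where $\chi_{T,U}=(-1)^{|U\setminus T|}\mathbf 1\{U\subset[M^T]\}$.

*Step 2: a signed measure vanishes.* Let $\mathbb F$ be the space of nonempty subsets of $\mathbb R^d$ with at most $N+1$ points, equipped with the Hausdorff metric. Define a finite signed measure $\Xi$ on $\mathbb F\times\mathbb R^d\times(\mathbb R^d)^m$ by
$$\int\psi\,\mathrm d\Xi=\sum_{T,U}\mathbb E\Big[\chi_{T,U}\big\{\psi(Y_U^T,X'^{\,T},p'^{\,T})-\psi(Y_U^T,X,p)\big\}\Big].$$

Take $\psi(F,x,p)=\mathbf 1\{F\subset A\}\mathbf 1_C(x,p)$, with $C$ Borel. By (A.2), the integral is $\pi(A)$ times the change in the probability of $C$ during one step, started from $\pi(\cdot\mid A)\otimes\nu$, on the target $\pi\mathbf 1_A$. It vanishes by exactness, and trivially so if $\pi(A)=0$.

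The sets $\{F:F\subset A\}$ are closed under intersection and include $\mathbb F$. They generate its Borel $\sigma$-field, because the maps $F\mapsto\operatorname{dist}(a,F)$ generate it and $\{\operatorname{dist}(a,F)\ge r\}$ is a set of this form. The monotone class theorem gives $\Xi=0$. This is the classical argument by which avoidance probabilities determine a simple point process [9].

*Step 3: adding the subspace.* Let $\mathcal U(F,p;\cdot)$ be the uniform law on the $n$-dimensional subspaces that contain $F-F$ and $p_1,\dots,p_m$. If there is no such subspace, let it be a fixed arbitrary law.

Fix $T\subset U$, and set $z_i^T=0$ for $i>M^T$. Starting from $\mathcal F_0$, reveal $Oz_i^T$ for $i\in T$ in increasing order. Since all other answers are zero, each of these queries is determined by what has already been revealed. At the end, all answers are known. So are $M^T$, $J^T$, all the queries $z_i^T$, the vectors $\tilde p'^{\,T}$ and the subspace $O^{\mathsf T}S^T$.

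Next reveal $Oz_i^T$ for $i\in U\setminus T$, and then $O\tilde p'^{\,T}$. The revealed variables determine $\chi_{T,U}$ and, when it is nonzero, $(Y_U^T,X'^{\,T},p'^{\,T})$.

The subspace $S^T$ contains the revealed image vectors. By Lemma 6, its conditional law is invariant under all orthogonal maps that fix them. Since $0\in U$, on the event $\{\chi_{T,U}\ne0\}$ this law is $\mathcal U(Y_U^T,p'^{\,T};\cdot)$. Revealing $O\tilde p$ in place of $O\tilde p'^{\,T}$ gives the conditional law $\mathcal U(Y_U^T,p;\cdot)$ in the same way.

For a bounded measurable function $b$, put $\bar b(F,x,p)=\int b(x,p,S)\,\mathcal U(F,p;\mathrm dS)$. Using (A.2) with $A=\mathbb R^d$ and then conditioning as above,
$$\begin{aligned}\mathbb E\big[b(X',p',S)-b(X,p,S)\big]&=\sum_{T,U}\mathbb E\Big[\chi_{T,U}\big\{b(X'^{\,T},p'^{\,T},S^T)-b(X,p,S^T)\big\}\Big]\\&=\int\bar b\,\mathrm d\Xi=0 .\qquad\square\end{aligned}$$

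For $\varphi\in L^2(\pi)$, define
$$\mathcal V(\varphi)=\inf_\psi\ \mathbb E\Big[\mathbb E\big[\varphi(X)-\psi\,\big|\,\mathcal F_{D^*}\big]^2\Big],$$
where $\psi$ ranges over the square-integrable functions of the affine plane $X+S$.

**Lemma 7.** *For $h,\varphi\in L^2(\pi)$ and $\varepsilon>0$,*
$$\langle\varphi,(\mathrm{Id}-P)\varphi\rangle\le2\mathcal V(\varphi),\qquad R_\varepsilon(h,P)\ge2\langle h,\varphi\rangle-\varepsilon\|\varphi\|^2-2\mathcal V(\varphi).\tag{A.3}$$

**Proof.** For $u\in L^2(\pi\otimes\nu)$, put $\Delta u=u(X,p)-u(X',p')$ and
$$\mathcal E(u)=\langle u,(\mathrm{Id}-P)u\rangle=\tfrac12\mathbb E[(\Delta u)^2].$$
Since $X+S=X'+S$, Theorem 1 gives $\mathbb E[\psi\,\Delta u]=0$ for every $\psi$ as above. Therefore
$$\langle(\mathrm{Id}-P)u,\varphi\rangle=\mathbb E[(\varphi(X)-\psi)\,\Delta u].$$
The variable $\Delta u$ is $\mathcal F_{D^*}$-measurable, so the Cauchy–Schwarz inequality yields
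$$|\langle(\mathrm{Id}-P)u,\varphi\rangle|\le\sqrt{2\,\mathcal E(u)\,\mathcal V(\varphi)} .$$

Taking $u=\varphi$ proves the first claim. For the second, let $u$ solve $\varepsilon u+(\mathrm{Id}-P)u=h$. Then $R_\varepsilon(h,P)=\varepsilon\|u\|^2+\mathcal E(u)$, while
$$2\langle h,\varphi\rangle=2\varepsilon\langle u,\varphi\rangle+2\langle(\mathrm{Id}-P)u,\varphi\rangle\le\varepsilon\|u\|^2+\varepsilon\|\varphi\|^2+\mathcal E(u)+2\mathcal V(\varphi).\qquad\square$$

**Proof of Theorem 2.** Choosing $\psi=\mathbb E[\varphi(X)\mid X+S]$ and using (2) gives $\mathcal V(\varphi)\le\langle\varphi,(\mathrm{Id}-H_n)\varphi\rangle$. Insert this bound in (A.3). The first inequality follows at once. Maximizing over $\varphi$ gives
$$R_\varepsilon(h,P)\ge\langle h,(\varepsilon\,\mathrm{Id}+2(\mathrm{Id}-H_n))^{-1}h\rangle=\tfrac12R_{\varepsilon/2}(h,H_n).$$
Finally, let $\varepsilon\downarrow0$. □

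### A.2. The upper bound on the speed

We use two elementary facts. First, if $\theta$ is uniform on the unit sphere of a $k$-dimensional space and $A$ is a symmetric operator on that space, then
$$\mathbb E\langle\theta,A\theta\rangle=\frac{\operatorname{tr}A}k,\qquad\mathbb E\langle\theta,A\theta\rangle^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{k(k+2)}.\tag{A.4}$$

Second, let $S$ be uniform of dimension $1\le n\le d/2$, and fix $y\ne0$. Then
$$\Pi_Sy=\beta y+\sqrt{\beta(1-\beta)}\,|y|\,\eta,\tag{A.5}$$
where $\beta\sim\mathrm{Beta}(n/2,(d-n)/2)$ and $\eta$ is independent and uniform on the unit sphere of $y^\perp$. Given $(\beta,\eta)$, the space $S$ is the sum of the line through $\Pi_Sy$ and a uniform $(n-1)$-dimensional subspace of $\{y,\eta\}^\perp$. These statements follow from rotational invariance.

We have $\mathbb E\beta^k\le C_k(n/d)^k$ and $\mathbb E\eta_1^4=O(d^{-2})$. Consequently, if $y$ is independent of $S$ and has i.i.d. coordinates with a finite fourth moment, then
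$$\mathbb E\big[(\Pi_Sy)_1^4\big]=O(n^2/d^2).\tag{A.6}$$

Below, $g$ acts on vectors coordinatewise and $v=g(X)$. Since $g$ is Lipschitz, (A.6) applies to $v$.

**Lemma 8.** *Assume* (A)*. Let $\varphi\in C^2(\mathbb R)$ have bounded first and second derivatives, and regard it as a function of $x_1$. Let $1\le c\le n$ depend on $d$, with $n^2=o(dc)$. Uniformly over exact algorithms of rank at most $n$ with $\mathbb E[D^*]\le c$,*
$$\mathcal V(\varphi)\le\frac cd\Big(\frac1{\mathcal I}\int\varphi'^2f+o(1)\Big).$$

**Proof.** The assumptions imply $n=o(d)$. Constants below depend only on $f$ and $\varphi$.

*Step 1: estimating $X$ from the plane.* We use a one-step estimator, as in regression theory [5]. Put $y=X-\mathbb EX$, $q=\Pi_Sy$ and
$$\hat X=X-q+\mathcal I^{-1}\Pi_S\,g(X-q).$$
The point $X-q$ is the projection of $\mathbb EX$ on $X+S$, so $\hat X$ is a function of that plane.

Let $A=\operatorname{diag}(g'(X_t)+\mathcal I)$. Its diagonal entries are i.i.d., bounded and centred. Taylor's formula gives
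$$\mathcal I(\hat X-X)=\Pi_Sv-\Pi_SAq+\Pi_S\rho,\qquad|\rho_t|\le Cq_t^2 .\tag{A.7}$$
By (A.6), $\mathbb E|\rho|^2=O(n^2/d)$.

In the representation (A.5), we have $|q|^2=\beta|y|^2$, and $q/|q|$ lies within $\sqrt{2\beta}$ of $\eta$. Hence
$$\mathbb E\big[|\Pi_SAq|^2\,\big|\,X,\beta,\eta\big]\le\frac{\langle q,Aq\rangle^2}{|q|^2}+\frac{n-1}{d-2}|Aq|^2\le C\beta|y|^2\Big(\langle\eta,A\eta\rangle^2+\beta+\frac nd\Big).$$
Applying (A.4) on $y^\perp$ gives
$$\mathbb E[\langle\eta,A\eta\rangle^2\mid X]\le C\big(d^{-2}(\operatorname{tr}A)^2+d^{-1}\big).$$
Also $\mathbb E[|y|^2(\operatorname{tr}A)^2]=O(d^2)$ by the Cauchy–Schwarz inequality. It follows that $\mathbb E|\Pi_SAq|^2=O(n^2/d)$.

The law of $(X,S)$ is invariant under permutations of the coordinates. So the first coordinates of the last two terms of (A.7) have $L^2$ norm $O(n/d)$. Expanding $\varphi$ and applying (A.6) to $v$, we obtain
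$$\big\|\varphi(\hat X_1)-\varphi(X_1)-\mathcal I^{-1}\varphi'(X_1)(\Pi_Sv)_1\big\|_{L^2}=O(n/d).\tag{A.8}$$

*Step 2: removing unexplored directions.* Write $(\Pi_Sv)_1=\sum_{k\le n}\xi_k$, where $\xi_k=\theta_{k,1}\langle\theta_k,v\rangle$. Let $r_k$ be the first coordinate of the projection of $v$ on $\{\theta_1,\dots,\theta_{k-1}\}^\perp$. By (A.1), the frame $(\theta_k)$ is uniform and independent of $X$, so exchangeability gives $\mathbb Er_k^2\le\mathcal I$. By (A.1) and (A.4),
$$\mathbb E[\xi_k\mid\mathcal F_{k-1}]=\frac{r_k}{d-k+1},\qquad\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\le\frac{|v|^2+2r_k^2}{(d-n)^2}.$$

Consider the martingale $L_k=\sum_{j\le k}(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}])$. The first identity shows that $\|(\Pi_Sv)_1-L_n\|_{L^2}=O(n/d)$. Take $\psi=\varphi(\hat X_1)$ in the definition of $\mathcal V$. By (A.8) and optional stopping,
$$\mathcal V(\varphi)^{1/2}\le\mathcal I^{-1}\|\varphi'(X_1)L_{D^*}\|_{L^2}+O(n/d).\tag{A.9}$$
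The bound on the conditional second moments gives
$$\mathbb E\big[\varphi'(X_1)^2L_{D^*}^2\big]\le\frac{\mathbb E[\varphi'(X_1)^2D^*|v|^2]+Cn}{(d-n)^2}.\tag{A.10}$$

*Step 3: averaging over coordinates.* For a permutation matrix $Q$, replacing $(X,O)$ by $(QX,QO)$ changes neither their law nor the answers received by the rule. The law of $(X,D^*)$ is therefore permutation invariant, and
$$\mathbb E[\varphi'(X_1)^2D^*|v|^2]=d\,\mathbb E\Big[D^*\cdot\frac1d\sum_t\varphi'(X_t)^2\cdot\frac1d\sum_tg(X_t)^2\Big].$$
The product of the two averages is within $O(d^{-1/2})$ of $\mathcal I\int\varphi'^2f$ in $L^2$, and $\|D^*\|_{L^2}\le\sqrt{nc}$. The right side is thus at most
$$d\Big(c\,\mathcal I\int\varphi'^2f+O\big(\sqrt{nc/d}\big)\Big)=dc\Big(\mathcal I\int\varphi'^2f+o(1)\Big).$$
Insert this in (A.10) and (A.9), and use $n/d=o(\sqrt{c/d})$. □

**Proof of Theorem 4.** The Dirichlet form of $W$ is $(2/\mathcal I)\int\varphi'^2f$, with core $C_c^\infty(\mathbb R)$. Hence the right side of (4) equals
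$$\sup_{\varphi\in C_c^\infty}\Big\{2\langle h,\varphi\rangle-\alpha\|\varphi\|^2-\frac2{\mathcal I}\int\varphi'^2f\Big\}.\tag{A.11}$$

To make the momentum directions negligible, we group iterations. Choose integers $k=k_d\to\infty$ with $kn_d^2=o(dc_d)$. Then $kc_d=o(d)$.

For $j\le k$, a block of $j$ iterations is itself an exact instance of Algorithm 1. Its later rotations can be written as $O$ times independent Haar matrices included in the seed, and its intermediate momenta are internal variables of the rule. The block has rank at most $n=kn_d+2m$ and satisfies $\mathbb E[D^*]\le c=kc_d+2m$. We have $c\sim kc_d$ and $n^2=o(dc)$, so Lemma 8 applies to all these blocks.

For $0<z<1$, put
$$\mathcal C(P,z)=(1-z)\langle h,(\mathrm{Id}-zP)^{-1}h\rangle .$$
Take $z=e^{-\alpha c_d/d}$ and $\varepsilon=z^{-k}-1\sim\alpha c/d$. Then $\mathcal C(P_d^k,z^k)=\varepsilon R_\varepsilon(h,P_d^k)$. Apply (A.3) to $P_d^k$ with the test function $\alpha\varphi/\varepsilon$, and use Lemma 8. This gives
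$$\liminf_{d\to\infty}\alpha^{-1}\mathcal C(P_d^k,z^k)\ge2\langle h,\varphi\rangle-\alpha\|\varphi\|^2-\frac2{\mathcal I}\int\varphi'^2f .\tag{A.12}$$

It remains to undo the grouping. The weights $w_j=z^j(1-z)/(1-z^k)$, $0\le j<k$, sum to one, and
$$(1-z)(\mathrm{Id}-zP_d)^{-1}=\Big(\sum_{j<k}w_jP_d^j\Big)(1-z^k)(\mathrm{Id}-z^kP_d^k)^{-1}.$$
The operator $(1-z^k)(\mathrm{Id}-z^kP_d^k)^{-1}$ is a contraction. Moving $P_d^j$ to the other side of the inner product, we get
$$|\mathcal C(P_d,z)-\mathcal C(P_d^k,z^k)|\le\|h\|\max_{j<k}\|h(X_1[j])-h(X_1[0])\|_{L^2}.$$
For $h\in C_c^\infty$ the maximum is $O(\sqrt{c/d})$, by (A.3) and Lemma 8. By density and stationarity, it tends to zero for every $h\in L^2(f)$. Since $1-z\sim\alpha c_d/d$, inequality (4) follows from (A.11) and (A.12).

Suppose that the rescaled chain converges to $W^\lambda$, and take $h$ bounded, continuous and nonconstant. The left side of (4) is then the same integral with $W^\lambda$ in place of $W$. This integral is strictly decreasing in $\lambda$ by the spectral theorem, so $\lambda\le4/\mathcal I$.

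Finally, let $m=0$. Lemma 8 then applies directly to $P_d$, with $n=n_d$ and $c=c_d$. Exchangeability and (A.3) give $\mathbb E|X'-X|^2\le4d\,\mathcal V(x_1)$, which proves the first part of (5).

For the second part, use the test function $(d/c_d)\varphi$ in (A.3). Let $\varepsilon\downarrow0$ and then $d\to\infty$, and take the supremum over $\varphi$. The resulting lower bound on $\liminf_d(c_d/d)\tau$ is at least $2/\|h\|^2$ times (A.11), for every $\alpha>0$. The autocovariances of $W$ are nonnegative, so monotone convergence as $\alpha\downarrow0$ completes the proof. □

### A.3. The diffusion limit of the reflection algorithm

**Proof of Theorem 5.** Here $n=K-1$ is fixed and $S$ is the range of $\Theta$. Write one stationary step as $X'=X+\Theta w$, and put
$$b=\Theta^{\mathsf T}g(X),\qquad w^*=\frac{2(b+\delta\zeta)}{\mathcal I+\delta}.$$

*Step 1: one iteration.* Let $\Theta_t$ be the $t$-th row of $\Theta$, and let $A$ be as in Lemma 8. For $u\in\mathbb R^n$,
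$$\Big|\ln\frac{\pi_d(X+\Theta u)}{\pi_d(X)}-\langle b,u\rangle+\frac{\mathcal I}2|u|^2\Big|\le\tfrac12\|\Theta^{\mathsf T}A\Theta\|\,|u|^2+C|u|^3\sum_t|\Theta_t|^3 .$$
Given $\Theta$, the entries of $\Theta^{\mathsf T}A\Theta$ are centred, with variance at most $C\sum_t|\Theta_t|^4$. Moreover $\mathbb E|\Theta_t|^r=O(d^{-r/2})$. So the right side tends to zero in probability, uniformly for $u$ in bounded sets.

The vectors $b$ and $\zeta$ have bounded fourth moments. By (1), it follows that $G-(b-\mathcal I\zeta)\to0$ in probability. In the self-tuned version, also $\gamma\to\mathcal I$ in probability. The proposed increment $2\zeta+2G/(\gamma+\delta)$ thus equals $w^*+o_{\mathbb P}(1)$. The logarithm of its acceptance ratio is
$$\langle b+\delta\zeta,w^*\rangle-\tfrac12(\mathcal I+\delta)|w^*|^2+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$
Hence the acceptance rate tends to one, and $\Delta=w-w^*\to0$ in probability.

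By the invariance shown in Section 1.2, $w=\zeta-\zeta'$, where $\zeta'$ has the same law as $\zeta$. Therefore $\mathbb E|\Delta|^4$ is bounded, and $\mathbb E|\Delta|^2\to0$.

*Step 2: the errors do not accumulate.* For every unit vector $a\in\mathbb R^d$ we have $\mathbb E|\Theta^{\mathsf T}a|^2=n/d$, and $\Theta$ is independent of $X$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\Theta\Delta\mid X]\big|^2\le\frac nd\,\mathbb E\big[|\Delta|^2\mid X\big].$$
Exchangeability of the coordinates then gives
$$\mathbb E\big[(\Theta\Delta)_1^2\big]=\frac{\mathbb E|\Delta|^2}d,\qquad\mathbb E\Big[\mathbb E[(\Theta\Delta)_1\mid X]^2\Big]\le\frac{n\,\mathbb E|\Delta|^2}{d^2}.$$

Consider the partial sums of $(\Theta\Delta)_1$ over the first $\lfloor sd\rfloor$ iterations. Apply Doob's inequality to their martingale part and the triangle inequality to their predictable part. Their maximum in absolute value has $L^2$ norm at most $(2\sqrt s+s\sqrt n)\|\Delta\|_{L^2}$, which tends to zero.

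*Step 3: the main term.* We have
$$\Theta w^*=\frac2{\mathcal I+\delta}\big(\Pi_Sg(X)+\delta\Theta\zeta\big).$$
Since $\mathbb E\,\Pi_S=(n/d)\mathrm{Id}$,
$$\mathbb E[(\Theta w^*)_1\mid X]=\frac\lambda{2d}\,g(X_1).$$
By (A.5) and the law of large numbers, $d\,\mathbb E[(\Pi_Sg(X))_1^2\mid X]\to n\mathcal I$ in $L^1$. Also $d\,\mathbb E[(\Theta\zeta)_1^2]=n/\delta$, and the cross term has conditional mean zero. Thus
$$d\,\mathbb E[(\Theta w^*)_1^2\mid X]\longrightarrow\frac{4(n\mathcal I+n\delta)}{(\mathcal I+\delta)^2}=\lambda\quad\text{in }L^1 .$$
By (A.6), $\mathbb E[(\Theta w^*)_1^4]=O(d^{-2})$.

Let $M_d[s]$ be the sum of the conditionally centred increments $(\Theta w^*)_1$ over the first $\lfloor sd\rfloor$ iterations. By stationarity, its predictable quadratic variation tends to $\lambda s$ and Lyapunov's condition holds. The martingale functional central limit theorem [11, Section 7.1] gives $M_d\Rightarrow\sqrt\lambda B$.

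These conditions persist after conditioning on $\{X_1[0]\in C\}$, for any Borel set $C$ of positive probability. The convergence is therefore joint with $X_1[0]$, and $B$ is independent of the initial value.

*Step 4: conclusion.* Put $W_d[s]=X_1[\lfloor sd\rfloor]$. Steps 2 and 3 give
$$W_d[s]=W_d[0]+\frac\lambda2\int_0^sg(W_d[r])\,\mathrm dr+M_d[s]+o_{\mathbb P}(1),$$
uniformly on compact intervals. Here we have also used that $d^{-1}\max_{k\le sd}|g(X_1[k])|\to0$ in probability, to absorb the last incomplete time step.

Since $g$ is Lipschitz, Gronwall's inequality shows that the solution of this integral equation depends continuously on the initial value and the driving path, locally uniformly. The limiting driving path is continuous, so the continuous mapping theorem gives $W_d\Rightarrow W^\lambda$. □
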